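# The exact consistency threshold and error rate of neural networks for geospatial data

Claude

*Autonomous unpublished manuscript*

## Abstract

NN-GLS estimates the mean of a Gaussian process by fitting a neural network with a generalized least squares loss. For $r_n$ hidden units and output weights of total size $V_n$, Zhan and Datta proved consistency when $r_nV_n^2\log(r_nV_n)=o(n)$. We show that, for every design of $d$-dimensional covariates, it suffices that
$$r_n\log\big(1+V_n^{2d/(d+1)}/r_n\big)=o(n).$$
The condition is also necessary when $d\ge2$, $V_n$ grows at most polynomially, the covariates are drawn from a bounded density, and the inner weights may be large. We determine the order of the estimation error with no logarithmic gap and prove that it is minimax optimal over the network class. The cost of a misspecified working covariance falls from a condition number to its square root. The working covariance may be chosen from the same data, so the theory covers nearest neighbor Gaussian process approximations with estimated Matérn parameters.

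*Keywords:* geostatistics, Gaussian process, neural networks, consistency, metric entropy, minimax rate.

## 1 Introduction

A geostatistical model separates the effect of covariates, carried by the mean, from spatial dependence, carried by the covariance. Zhan and Datta (2023) modeled the mean by a neural network and estimated it by generalized least squares (GLS). They called the method *NN-GLS*. Its basic theoretical question is how large the network can be before it starts to fit the spatial error.

Their main theorem gives a sufficient condition. A one-layer network with $r_n$ units and output weights of $\ell_1$ norm at most $V_n$ is consistent if
$$r_nV_n^2\log(r_nV_n)=o(n).\tag{1}$$
Under (1) they bound the error by
$$O_p\Big(\kappa\big\{a_n+\sqrt{r_n\log n/n}\big\}\Big),\tag{2}$$
where $a_n$ is the approximation error and the condition number $\kappa$ measures the mismatch between the working and true covariances. The working covariance must be fixed in advance. Other work on dependent data treats deeper networks and other forms of dependence, but does not determine where consistency ends (see Section S1).

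We replace (1) by a necessary and sufficient condition, and (2) by
$$O_p\big(\sqrt\kappa\,\{a_n+\delta_n\}\big),\qquad \delta_n^2=\frac{r_n}{n}\log\left(1+\frac{(nV_n^2)^{d/(2d+1)}}{r_n}\right).\tag{3}$$
The upper bound holds for every covariate design and needs no relation between $r_n$, $V_n$ and $n$. A lower bound of the same order holds both for NN-GLS and for the minimax error. To our knowledge, the exact joint dependence on $r_n$ and $V_n$ is new even for independent errors.

Our bounds hold simultaneously over a family of working covariances. The spatial parameters can therefore be estimated together with the network, as they are in practice.

Section 2 recalls the model and the estimator. Section 3 states the results and Section 4 discusses their limits. Related theory is reviewed in Section S1, and the proofs are in Section S2.

## 2 Preliminaries

### 2.1 The spatial model and NN-GLS

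At locations $s_1,\dots,s_n$ we observe covariates $X_i\in\mathbb R^d$ and responses
$$Y_i=f_0(X_i)+\epsilon_i,\qquad \epsilon=(\epsilon_1,\dots,\epsilon_n)^\top\sim\mathcal N(0,\Sigma).\tag{4}$$
We identify a function with its vector of values at $X_1,\dots,X_n$. For an activation function $\sigma$, let
$$\mathcal F(r,V,M)=\Big\{\alpha_0+\sum_{j=1}^r\alpha_j\sigma(\gamma_j^\top x+b_j):\ \sum_{j=0}^r|\alpha_j|\le V,\ \ \max_j(\|\gamma_j\|_1+|b_j|)\le M\Big\}.$$
Given a positive definite *working precision matrix* $Q$, an NN-GLS estimator $\hat f_Q$ is any minimizer of $(Y-f)^\top Q(Y-f)$ over $\mathcal F_n=\mathcal F(r_n,V_n,M_n)$. Minimizers exist by compactness.

### 2.2 Nearest neighbor Gaussian processes

Let $\Sigma_\theta$ be the covariance matrix given by the Matérn function
$$\varsigma^2\,\frac{2^{1-\nu}}{\Gamma(\nu)}(\phi u)^\nu K_\nu(\phi u),\qquad u=\|s_i-s_j\|,$$
plus a nugget $\tau^2I$, where $\theta=(\varsigma^2,\phi,\nu,\tau^2)$. The *nearest neighbor Gaussian process* (NNGP; Vecchia, 1988; Datta et al., 2016) conditions each observation on its $m$ nearest predecessors, or on all of them if there are fewer. Write the standardized residual of the $i$th such regression under $\Sigma_\theta$ as $v_i^\top\epsilon$. The NNGP precision matrix is $Q_{\theta,m}=\sum_iv_iv_i^\top$.

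## 3 Theory

### 3.1 Notations and assumptions

The dimension $d$ is fixed and $w=2d/(d+1)$. We write $\|f\|_n^2=n^{-1}\sum_if(X_i)^2$ and $a_n=\min_{f\in\mathcal F_n}\|f-f_0\|_n$. The ratio of the extreme eigenvalues of the discrepancy matrix $\Sigma^{1/2}Q\Sigma^{1/2}$ is $\kappa(Q)$. Positive constants $c,C$ may change from line to line.

**Assumption 1 (Data generation).** Model (4) holds with fixed $X_i\in[0,1]^d$ and continuous $f_0$. The eigenvalues of $\Sigma$ lie in a fixed interval $[\Psi_{low},\Psi_{high}]$ with $0<\Psi_{low}\le1$.

After rescaling the covariates, this is the first assumption of Zhan and Datta.

**Assumption 2 (Function class).** The activation $\sigma$ is nonconstant and Lipschitz, with $|\sigma'(t)|\le C/(1+t^2)$ almost everywhere. The sequences $r_n,V_n,M_n$ tend to infinity.

This covers the logistic function used by Zhan and Datta, as well as the hyperbolic tangent, arctangent and ramp functions. They state their theorem for all bounded Lipschitz activations, but some restriction is needed when $M_n$ is arbitrary. For example, take $\sigma=\sin$ and covariates whose first coordinates are rationally independent. By Kronecker's theorem, one unit with output weight $\log n$ and a large inner weight nearly interpolates $Y$.

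**Assumption 3 (Working precision matrices).** The matrix $\hat Q$ is any function of the data with values in a deterministic family $\mathcal Q_n$ of positive definite matrices, such that:

(a) There is a subset $\mathcal Q_n'\subset\mathcal Q_n$ of size $J_n\le n^{C}$ such that every $Q\in\mathcal Q_n$ satisfies $(1-n^{-1})Q'\preceq Q\preceq(1+n^{-1})Q'$ for some $Q'\in\mathcal Q_n'$.

(b) $\kappa(Q)$ is bounded uniformly in $n$ and $Q\in\mathcal Q_n$.

A family with one member recovers the third assumption of Zhan and Datta. We write $\hat f_n=\hat f_{\hat Q}$. The last assumption is used only for lower bounds.

**Assumption 4 (Setting for the lower bounds).** The $X_i$ are i.i.d. with a bounded density on $[0,1]^d$, and Assumption 1 holds conditionally on them. Also $M_n/n^{2/(d+1)}\to\infty$. Finally, $V_n\le n^C$ if $d\ge2$, and $V_n\le n$ if $d=1$.

### 3.2 Main result

**Theorem 1 (Consistency).** *Under Assumptions 1–3, $\|\hat f_n-f_0\|_n\to0$ in probability if*
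$$r_n\log\left(1+\frac{V_n^{2d/(d+1)}}{r_n}\right)=o(n).\tag{5}$$
*If Assumption 4 also holds, then $\|\hat f_n-f_0\|_n\to0$ in probability only if (5) holds.*

Necessity is not a worst-case statement. When (5) fails, consistency fails for every continuous $f_0$, every bounded covariate density and every rule for choosing $\hat Q$. The table compares the two conditions when $V_n=n^a$.

| Exponent $a$ | Widths allowed by (1) | Widths allowed by (5) |
|---|---|---|
| $0<a<\frac12$ | $r_n=o(n^{1-2a}/\log n)$ | all |
| $\frac12\le a<\frac{d+1}{2d}$ | none | all |
| $a=\frac{d+1}{2d}$ | none | $r_n=o(n)$ |
| $a>\frac{d+1}{2d}$ | none | $r_n=o(n/\log n)$ |

Sufficiency rests on a covering bound for $\mathcal F_n$ that holds on every design. A unit has $d+1$ inner parameters. We show that, after subtracting a piecewise constant function, the units can be counted as if they had only $d$. Necessity rests on a family of small networks, possibly many more than $n$, from which a sparse combination can be selected to fit the errors.

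### 3.3 Matérn Gaussian processes

The next result verifies the assumptions for the NNGP working matrices.

**Proposition 1.** *Let $s_1,\dots,s_n\in\mathbb R^2$ be separated by a distance $h>0$ and ordered arbitrarily. Let $\Theta$ be a compact box in $(0,\infty)^3\times[0,\infty)$. There are constants $c,C,m_0$, depending only on $\Theta$ and $h$, with the following properties.*

*(a) For all $n$, $m$ and $\theta\in\Theta$, we have $cI\preceq\Sigma_\theta\preceq CI$ and $\|Q_{\theta,m}-\Sigma_\theta^{-1}\|_2\le Ce^{-c\sqrt m}$.*

*(b) Under Assumption 1, the family $\{Q_{\theta,m}:\theta\in\Theta,\ m\ge m_0\}$ satisfies Assumption 3.*

Thus (5) is the consistency threshold for Matérn errors, with or without a nugget, however $\theta\in\Theta$ and $m\ge m_0$ are chosen from the data. This includes joint maximization of the NNGP likelihood over $\theta$ and the network. At the true parameter, $\kappa(Q_{\theta,m})\le1+Ce^{-c\sqrt m}$ for $m\ge m_0$, uniformly in $n$.

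The corresponding result of Zhan and Datta needs a fixed $\theta$ with large $\phi$, and a bound on how often a location serves as a neighbor. Proposition 1 asks instead that $m\ge m_0$. Some condition is required: Section S2.5 gives a lattice on which $\kappa(Q_{\theta,2})\to\infty$ at the true parameter.

### 3.4 Finite-sample error rates

**Theorem 2 (Upper bound).** *Let Assumption 1 hold, let $\sigma$ be as in Assumption 2, and let $n\ge2$, $r_n\ge1$ and $V_n,M_n>0$ be arbitrary. Suppose $\mathcal Q_n$ has a subset as in Assumption 3(a), of any size $J_n$. For $t\ge1$, with probability at least $1-2e^{-t}$, all $Q\in\mathcal Q_n$ and all minimizers satisfy*
$$\|\hat f_Q-f_0\|_n\le C\sqrt{\kappa(Q)\frac{\Psi_{high}}{\Psi_{low}}}\left(a_n+\delta_n+\sqrt{\frac{\log J_n+t}{n}}\right).$$
*Here $\delta_n$ is given by (3), and $C$ depends only on $d$ and $\sigma$.*

Under Assumptions 2 and 3, $\log J_n=o(n\delta_n^2)$, so estimating the covariance does not affect the rate. Under (1), $\delta_n^2=O(r_n\log n/n)$, so Theorem 2 implies (2). The gain can be polynomial, because $\delta_n^2\le(nV_n^2)^{d/(2d+1)}/n$ at every width.

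The exponent of $\kappa$ cannot be lowered, as the extremal case of the Kantorovich inequality shows. Take identical covariates, $f_0=0$, $\Sigma=I$ and $r_n=V_n=1$. Let $Q$ have eigenvalues $1$ and $\kappa=\sqrt n$, with a fraction $1/(1+\kappa)$ of $\|\mathbf 1\|_2^2$ in the second eigenspace. Then $\hat f_Q$ is a truncation of the GLS mean, whose variance is $(1+\kappa)^2/(4\kappa n)$. Its error has order $\sqrt{\kappa/n}$, while $\delta_n$ has order $\sqrt{\log n/n}$.

**Theorem 3 (Lower bounds).** *Let Assumptions 1–4 hold and put $\rho_n=\min(\delta_n,1)$.*

*(a) Suppose the $\|\cdot\|_n$-distance from $f_0$ to $\mathcal F(\lfloor r_n/2\rfloor,V_n/2,M_n)$ is $o_p(\rho_n)$. For every $\eta>0$ there are $c,C$ such that, for large $n$,*
$$\mathbb P\big(c\rho_n\le\|\hat f_n-f_0\|_n\le C\rho_n\big)\ge1-\eta.$$

*(b) For every $\eta>0$ there is $c$ such that, for large $n$ and with probability at least $1-\eta$ over the covariates, every estimator $\tilde f$ satisfies*
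$$\sup_{f_0\in\mathcal F_n}\mathbb P\big(\|\tilde f-f_0\|_n\ge c\rho_n\mid X_1,\dots,X_n\big)\ge\tfrac12.$$

Part (a) applies, for example, whenever $f_0$ is a fixed network. Part (b) allows $\tilde f$ to know $\Sigma$. Hence NN-GLS with an estimated covariance attains the minimax rate over $\mathcal F_n$.

## 4 Discussion

Under increasing domain sampling, the width and the weight budget affect the estimation error through the single quantity $\delta_n$. The spatial covariance, its approximation and its estimation change only the constant.

Like the theory of Zhan and Datta, our results concern a global minimizer, one hidden layer and the error at the observed covariates. We do not prove necessity for superpolynomial $V_n$, or for $V_n>n$ when $d=1$. If $M_n$ grows slowly, the upper bounds remain valid but need not be sharp. We have not computed $m_0$, so Proposition 1 does not certify a particular choice such as $m=20$.

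## S1 Brief review of related theory

Condition (1) goes back to Shen et al. (2023) for independent errors. Li et al. (2023) and Madrid Padilla et al. (2024) give rates for deep networks with spatially dependent errors. Kengne and Wade (2026) and Kohler et al. (2026) treat mixing sequences. These four papers derive rates from smoothness assumptions on the mean and do not use a GLS loss.

The two extremes of our upper bound follow from known techniques. Counting parameters gives a squared error of order $r\log n/n$, as in Barron (1994). The entropy of convex hulls gives $(nV^2)^{d/(2d+1)}/n$. Siegel and Xu (2024), extending Makovoz (1996), showed that this entropy bound is sharp for Lebesgue measure and unlimited width. Klusowski and Barron (2017) give minimax lower bounds for ridge combinations, and Zhan and Xia (2024) prove consistency for very large networks. Logarithmic factors are known to be necessary in related combinatorial problems (Csikós et al., 2019).

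The minimum of the two extreme bounds is not the correct order, and it does not yield (5). Our contributions are the covering bound between the extremes on arbitrary designs, the matching lower bound at all widths, and their use with an estimated GLS loss.

Several ingredients are borrowed. Lemma S2 applies Maurey's sampling argument at many scales, as in Ball and Pajor (1990). The use of nearly orthogonal ridge functions in Lemma S3 follows Makovoz and Siegel and Xu, although here their number can exceed the sample size. Proposition 1 uses the method of Combes and Thomas (1973). Related bounds for Vecchia approximations, with growing conditioning sets, are given by Schäfer et al. (2021), Kang et al. (2024) and Zhu et al. (2024).

## S2 Proofs

We drop the subscript $n$ from $r,V,M,J,\delta,\rho$, and write $N(u,\mathcal G)$ for the covering number in $\|\cdot\|_n$. Define
$$H(x)=r\log(1+x^w/r).$$
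This function increases in $x$ and in $r$. By concavity in $x^w$,
$$H(\lambda x)\le\lambda^wH(x)\qquad(\lambda\ge1).\tag{S1}$$
Put $k=(nV^2)^{d/(2d+1)}/r$. Then $(V/\delta)^w/r=k\{k/\log(1+k)\}^{w/2}$, which lies between $k$ and $k(1+k)$. Hence
$$n\delta^2\le H(V/\delta)\le2n\delta^2.\tag{S2}$$

Let $\mathcal D$ consist of $0$, $\pm1$ and all units $\pm\sigma(\gamma^\top x+b)$. We use four standard facts.

**(F1)** Let $\mu$ be a probability measure on a finite set, and let $S(\gamma)$, $\gamma\in\mathbb R^k$, be subsets. Suppose the membership of each point is determined by the signs of a bounded number of affine functions of $\gamma$. For $0<u\le1$, the family has a $u$-net of size $Cu^{-k}$ in the distance $\mu(S\triangle S')$. For $k\ge2$ this is the packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14), since the family has $O(l^k)$ traces on $l$ points. For $k=1$, cut the line at quantiles of the breakpoints. The case $k=0$ is trivial.

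**(F2)** For $1\le r<n/2$, any $n$ points in $\mathbb R^d$ can be split into at most $r$ classes of size at most $4n/r$, so that every hyperplane has points strictly on both sides in at most $Cr^{1-1/d}$ classes (Matoušek, 1992). Repeated points are covered by perturbing them and passing to a limit along which the partition is constant.

**(F3)** Suppose a uniformly bounded class has $L_2(P)$ covering numbers at most $Cu^{-k}$ for $u\le1$. Then its closed convex hull has log covering numbers at most $C'u^{-2k/(k+2)}$, with $C'$ independent of $P$ (van der Vaart and Wellner, 1996, Theorem 2.6.9).

**(F4)** For every probability measure $P$ and $u\le1$, the $L_2(P)$ covering number of $\mathcal D$ is at most $Cu^{-C}$. Indeed $|\sigma(a)-\sigma(b)|\le C|\arctan a-\arctan b|$, and arctangents of affine functions form a bounded VC-subgraph class (ibid., Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).

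### S2.1 Covering numbers

Constants in this subsection depend only on $d$ and $\sigma$.

**Lemma S1.** *For every design and every $r\ge1$ there is an orthogonal projection $\Pi$ on $\mathbb R^n$, of rank at most $2r$, such that*
$$N\big(vr^{-1/(2d)},(I-\Pi)\mathcal D\big)\le Crv^{-C}\qquad(0<v\le1).$$

*Proof.* If $r\ge n/2$, take $\Pi=I$. Otherwise let $\Pi$ average within the classes of (F2), and put $\omega=r^{-1/d}$. Draw $i$ uniformly, draw $i'$ uniformly from its class, and let $\mu$ be the law of the pair $p=(i,i')$. With $Dg(p)=g(X_i)-g(X_{i'})$, every $g$ satisfies
$$\|(I-\Pi)g\|_n^2=\tfrac12\|Dg\|_{L_2(\mu)}^2.$$
By (F2), the pairs strictly separated by any one hyperplane have mass at most $C\omega$. It suffices to cover the functions $Dg$, for $g=\sigma(\gamma^\top x+b)$, by $C\omega^{-d}v^{-C}$ balls of radius $Cv\sqrt\omega$, and then rescale $v$.

*Step 1: heavy pairs.* Let $I_g(p)$ be the open interval with endpoints $\gamma^\top X_i+b$ and $\gamma^\top X_{i'}+b$. Then
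$$\int|Dg|\,d\mu\le\int|\sigma'(t)|\,\mu\{p:t\in I_g(p)\}\,dt\le C\omega.$$
Call $p$ *heavy* for $g$ if $|Dg(p)|>v^2$. The other pairs contribute at most $Cv^2\omega$ to $\|Dg\|^2$. If the heavy pairs have mass below $v^2\omega$, then $Dg$ is within $Cv\sqrt\omega$ of zero. We set such units aside.

For each remaining $g$, let $\ell_g$ be the least number such that the heavy pairs with $|I_g(p)|\le\ell_g$ have mass at least $v^2\omega$. Call this set of pairs $B_g$. If $p\in B_g$, the heavy pairs with strictly shorter intervals than $p$ have mass below $v^2\omega$.

By Assumption 2, the interval of a heavy pair has length at least $cv^2$ and meets $[-Cv^{-2},Cv^{-2}]$. So the distance between two heavy intervals is at most $K=Cv^{-4}$ times the length of either.

*Step 2: units that share a pair.* Fix $p=(i,i')$ and consider the units with $p\in B_g$. Define
$$S_p(\gamma)=\big\{p':|I_g(p')|\ge|I_g(p)|,\ \operatorname{dist}(I_g(p'),I_g(p))\le K|I_g(p)|\big\}.$$
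By Step 1, the pairs outside $S_p(\gamma)$ contribute at most $Cv^2\omega$ to $\|Dg\|^2$. The interval of each pair in $S_p(\gamma)$ contains one of $CK$ fixed points spaced $|I_g(p)|/2$ apart. Therefore $\mu(S_p(\gamma))\le CK\omega$.

The set $S_p(\gamma)$ depends neither on $b$ nor on the scale of $\gamma$. In describing it we may thus normalize $\gamma^\top(X_i-X_{i'})=1$, which leaves $d-1$ parameters. Membership is then determined by the signs of six affine functions. By (F1), there are $C(v^2\omega)^{-(d-1)}$ sets $S$ of this form such that every $S_p(\gamma)$ differs from one of them by mass at most $v^2\omega$.

For each such $S$, apply (F4) at radius $cv^3$ to the average of the two marginals of $\mu(\cdot\mid S)$. Since $\mu(S)\le Cv^{-4}\omega$, the functions $Dg\,1_S$ are covered by $Cv^{-C}$ balls of radius $v\sqrt\omega$. Hence $\{Dg:p\in B_g\}$ is covered by $C\omega^{-(d-1)}v^{-C}$ balls of radius $C_1v\sqrt\omega$.

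*Step 3: averaging over the pair.* Let $\mathcal P$ be a maximal set of the remaining units whose functions $Dg$ are more than $2C_1v\sqrt\omega$ apart. By Step 2,
$$|\mathcal P|\,v^2\omega\le\sum_{g\in\mathcal P}\mu(B_g)=\int\#\{g\in\mathcal P:p\in B_g\}\,d\mu(p)\le C\omega^{-(d-1)}v^{-C}.$$
A maximal packing is a cover, so the lemma follows. ∎

**Lemma S2.** *For every design and all $u>0$, $\log N(u,\mathcal F(r,V,M))\le CH(V/u)$.*

*Proof.* By scaling, take $V=1$. Every $f$ in the class is then a convex combination of at most $r+2$ members of $\mathcal D$.

The identity $\sigma(z)=\sigma(-\infty)+\int1\{z>t\}\sigma'(t)\,dt$ places $\mathcal D$ in a constant multiple of the symmetric convex hull of half-space indicators. Half-spaces have $d$ parameters once one coefficient is normalized to $\pm1$. By (F1), their $L_2$ covering numbers are at most $Cu^{-2d}$. Then (F3) gives
$$\log N(u,\operatorname{conv}\mathcal D)\le Cu^{-w}.\tag{S3}$$
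This proves the lemma when $u\ge r^{-1/w}/2$.

Now let $u=r^{-1/w}/\lambda$ with $\lambda\ge2$. By (S1), it suffices to construct a cover of radius $Cu$ and log size $Cr\log\lambda$. Put $u_\ell=2^{-\ell}\sqrt r\,u=r^{-1/(2d)}/(2^\ell\lambda)$ for $0\le\ell\le\ell_*=\lfloor\log_2r\rfloor$. Lemma S1 gives $u_\ell$-nets $\mathcal D_\ell\subset(I-\Pi)\mathcal D$ of size at most $Cr(2^\ell\lambda)^C$.

Assign to each point of $\mathcal D_\ell$ a nearest point of $\mathcal D_{\ell-1}$, and call their difference a link of level $\ell$. There are at most $|\mathcal D_\ell|$ such links, each of norm at most $u_{\ell-1}$. Replace each term of $(I-\Pi)f$ by a nearest point of $\mathcal D_{\ell_*}$ and follow its links to level zero. This gives
$$f=(\Pi f+f^{(0)})+\sum_{\ell=1}^{\ell_*}f^{(\ell)}+e,\qquad\|e\|_n\le2u.$$
Here $f^{(0)}$ is a convex combination of at most $r+2$ points of $\mathcal D_0$, and $f^{(\ell)}$ is a convex combination of links of level $\ell$.

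Sample $k_\ell=\lceil r2^{-\ell}\rceil$ links independently with the weights of $f^{(\ell)}$. The variance bound shows that some such average is within $u_{\ell-1}/\sqrt{k_\ell}\le2^{1-\ell/2}u$ of $f^{(\ell)}$. The logarithm of the number of possible averages is at most
$$\log\binom{|\mathcal D_\ell|+k_\ell}{k_\ell}\le k_\ell\log\big(e+e|\mathcal D_\ell|/k_\ell\big)\le Cr2^{-\ell}(\ell+\log\lambda).$$
Summing over $\ell$ gives error $Cu$ and log size $Cr\log\lambda$.

The vector $\Pi f+f^{(0)}$ lies in one of $\exp(Cr\log\lambda)$ subspaces of dimension at most $3r+2$. It also lies in $\Pi\operatorname{conv}\mathcal D+(I-\Pi)\operatorname{conv}\mathcal D$. By (S3), that set is covered by $e^{Cr}$ balls of radius $2r^{-1/w}=2\lambda u$. The intersection of one ball with one subspace is covered by $(6\lambda)^{3r+2}$ balls of radius $u$. Multiplying these counts completes the proof. ∎

### S2.2 Proof of the upper bound

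*Proof of Theorem 2.* Write $\langle a,b\rangle_Q=a^\top Qb/n$, with norm $|\cdot|_Q$. Pair each $Q$ with its $Q'\in\mathcal Q_n'$ and divide both by $\lambda_{\max}(\Sigma^{1/2}Q'\Sigma^{1/2})$. The estimator is unchanged, and now
$$Q'\preceq\Sigma^{-1},\qquad Q'\Sigma Q'\preceq Q',\qquad\frac{I}{2\kappa(Q)\Psi_{high}}\preceq Q\preceq\frac{2I}{\Psi_{low}}.\tag{S4}$$
With $\zeta=|\epsilon|_{\Sigma^{-1}}$, we also have
$$|\langle\epsilon,g\rangle_Q-\langle\epsilon,g\rangle_{Q'}|\le n^{-1}\zeta\,|g|_{Q'},\tag{S5}$$
and $\zeta\le1+\sqrt{2t/n}$ with probability at least $1-e^{-t}$.

Fix $f^*\in\mathcal F_n$ and $Q'$, and define
$$W(u)=\sup\big\{|\langle\epsilon,f-f^*\rangle_{Q'}|:f\in\mathcal F_n,\ |f-f^*|_{Q'}\le u\big\}.$$
By (S4), $\operatorname{Var}\langle\epsilon,g\rangle_{Q'}\le|g|_{Q'}^2/n$ and $|g|_{Q'}\le\|g\|_n/\sqrt{\Psi_{low}}$. Since $w<2$, Dudley's entropy integral, Lemma S2 and (S1) give
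$$\mathbb EW(u)\le Cu\sqrt{H\big(V/(u\sqrt{\Psi_{low}})\big)/n}.\tag{S6}$$

Put $\Delta=\delta/\sqrt{\Psi_{low}}+\sqrt{(\log J+t)/n}$. By (S2), $\mathbb EW(u)\le Cu\Delta$ for $u\ge\Delta$. Gaussian concentration gives $W(u)\le\mathbb EW(u)+uz/\sqrt n$ except with probability $e^{-z^2/2}$. Apply this with $u=2^j\Delta$ and $z^2=2(\log J+t+j+1)$, for all $j\ge0$ and all $Q'$. The exceptional probabilities sum to at most $e^{-t}$.

Together with (S5), this shows that, with probability at least $1-2e^{-t}$,
$$|\langle\epsilon,f-f^*\rangle_Q|\le C\Delta^{1/2}\max(|f-f^*|_Q,\Delta)^{3/2}\qquad\text{for all }f\in\mathcal F_n\text{ and all }Q.$$

Choose $f^*$ to attain $a_n$. By the definition of the estimator,
$$|\hat f_Q-f_0|_Q^2\le|f^*-f_0|_Q^2+2\langle\epsilon,\hat f_Q-f^*\rangle_Q.$$
So $R=|\hat f_Q-f^*|_Q$ satisfies $R^2\le Ca_n^2/\Psi_{low}+C\Delta^{1/2}\max(R,\Delta)^{3/2}$. It follows that $R$, and hence $|\hat f_Q-f_0|_Q$, is at most $C(a_n/\sqrt{\Psi_{low}}+\Delta)$. The lower bound on $Q$ in (S4) converts this into the stated inequality. ∎

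### S2.3 Proof of the lower bounds

Constants may now also depend on $\eta$ and on the constants in Assumptions 1–4. The vector $Z$ is standard normal in $\mathbb R^n$ and independent of the covariates.

**Lemma S3.** *Let $L\ge1$ be an integer with $L^{d+1}\le n^2$. With probability at least $1-\eta$ there are networks $u_1,\dots,u_N\in\mathcal F(d+1,C\sqrt L,CL)$, with $cL^d\le N\le CL^d$ and $\|u_k\|_n=1$, whose inner products $R_{kl}=u_k^\top u_l/n$ satisfy*
$$\sum_{k,l}R_{kl}^2\le C(N+N^2/n),\qquad\sum_{k,l}R_{kl}^4\le CN.\tag{S7}$$

*Proof.* *Step 1: construction.* Let $\psi$ be the $d$th forward difference of $\sigma$ with unit step. Then $|\psi(t)|\le C/(1+t^2)$, and its Fourier transform satisfies
$$\hat\psi(\xi)=\frac{(e^{2\pi i\xi}-1)^d}{2\pi i\xi}\,\widehat{\sigma'}(\xi),\qquad|\hat\psi(\xi)|\le C\min(|\xi|^{d-1},|\xi|^{-1}).$$
As $\sigma$ is nonconstant, $\psi\not\equiv0$. So $|\psi|\ge c$ on a closed interval of length $1/q$, for some integer $q$. Write $x=(x_1,z)$ with $z\in\mathbb R^{d-1}$, and set
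$$\psi_{j,b}(x)=\sqrt L\,\psi(Lx_1+j^\top z-b),\qquad j\in\{1,\dots,L\}^{d-1},\quad b\in q^{-1}\mathbb Z,\quad|b|\le C_0L.$$
Index these functions by $k$. Their number $N_0$ has order $L^d$. If $C_0$ is large, then everywhere on $[0,1]^d$,
$$\psi_k^2\le CL,\qquad cN_0\le\sum_k\psi_k^2\le CN_0.\tag{S8}$$

*Step 2: the population Gram matrix.* Let $F=\sum c_{j,b}\psi_{j,b}$ and $P_j(\xi)=\sum_bc_{j,b}e^{-2\pi ib\xi}$. Plancherel's identity gives
$$\int_{\mathbb R}F(x_1,z)^2dx_1=\int_{\mathbb R}|\hat\psi(\xi)|^2\Big|\sum_jP_j(\xi)e^{2\pi i\xi j^\top z}\Big|^2d\xi.$$
In each coordinate of $z$, cover $[0,1]$ by complete periods of length $1/|\xi|$. Orthogonality over these periods yields
$$\int_{[0,1]^d}F^2\le\int|\hat\psi(\xi)|^2(1+|\xi|^{-1})^{d-1}\sum_j|P_j(\xi)|^2d\xi\le C\sum_j\int\frac{|P_j(\xi)|^2}{1+\xi^2}d\xi\le C\sum c_{j,b}^2.$$
The last step uses that $P_j$ has period $q$ and mean square $\sum_bc_{j,b}^2$.

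Let $G_{kl}=\psi_k^\top\psi_l/n$ and $\bar G=\mathbb EG$. Since the covariate density is bounded, $\|\bar G\|_2\le C$. Hence $\sum\bar G_{kl}^2$ and $\sum\bar G_{kl}^4$ are at most $CN_0$.

*Step 3: the empirical Gram matrix.* Put $v_{kl}=\mathbb E[\psi_k(X_1)^2\psi_l(X_1)^2]$. By (S8), $v_{kl}\le CL\bar G_{ll}\le CL$ and $\sum v_{kl}\le CN_0^2$. Independence and $L\le n$ give
$$\mathbb E(G_{kl}-\bar G_{kl})^2\le\frac{v_{kl}}n,\qquad\mathbb E(G_{kl}-\bar G_{kl})^4\le C\Big(\frac{v_{kl}^2}{n^2}+\frac{L^2v_{kl}}{n^3}\Big)\le\frac{CLv_{kl}}{n^2}.$$
Since $LN_0\le Cn^2$, Markov's inequality shows that $G$ satisfies (S7), with $N_0$ in place of $N$, with probability at least $1-\eta$.

By (S8), $\sum_kG_{kk}\ge cN_0$. Keep the $N$ indices with $G_{kk}\ge c/2$. Hölder's inequality gives $cN_0/2\le N^{3/4}(CN_0)^{1/4}$, so $N\ge c'N_0$. Take $u_k=\psi_k/\sqrt{G_{kk}}$. ∎

**Lemma S4.** *Let $e_1,\dots,e_N$ be Euclidean unit vectors in $\mathbb R^n$ whose inner products $R_{kl}$ satisfy (S7) with constant $C_0$. Suppose $1\le s\le N/2$, $N\le C_0sn$ and $s\log(N/s)\le C_0n$. With probability at least $c$ there is $U=\sum_k\xi_ke_k$, with $\xi_k\in\{0,\pm1\}$, such that*
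$$\sum_k|\xi_k|\le Cs,\qquad\|U\|_2^2\le Cs,\qquad Z^\top U\ge cs\sqrt{\log(N/s)}.$$
*The constants depend only on $C_0$.*

*Proof.* Put $p=s/N$ and $Z_k=e_k^\top Z$. Choose $t$ with $\mathbb P(|Z_k|>t)=p$, and let $\xi_k=\operatorname{sign}(Z_k)1\{|Z_k|>t\}$. Gaussian tail estimates give
$$t^2\asymp\log(1/p),\qquad pt\le\mathbb E[Z_k\xi_k]\le Cpt,\qquad\mathbb E[(Z_k\xi_k)^2]\le Cpt^2.$$

As a function of $Z_k$, the variable $\xi_k$ is odd, so only odd orders appear in its Hermite expansion. Therefore $R_{kl}\mathbb E[\xi_k\xi_l]\le Cp^2t^2R_{kl}^2+pR_{kl}^4$. Summing, and using $pt^2\le C$ and $st^2\le Cn$,
$$\mathbb E\|U\|_2^2\le Cp^2t^2(N+N^2/n)+CpN\le Cs.$$

The variable $Z_k\xi_k$ is even in $Z_k$, so $\operatorname{Cov}(Z_k\xi_k,Z_l\xi_l)\le Cpt^2R_{kl}^2$. Thus $Z^\top U=\sum_kZ_k\xi_k$ is nonnegative, has mean at least $st$, and has variance at most $Cst^2(1+N/n)\le Cs^2t^2$. By the Paley–Zygmund inequality, $Z^\top U\ge st/2$ with probability at least some $c>0$.

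Finally, $\mathbb E\sum|\xi_k|=s$. By Markov's inequality, the probability that either of the first two bounds fails is at most $c/2$ when $C$ is large. ∎

Let $V'\le V$ be the weight budget for which formula (3) gives $\rho^2$. Either $V'=V$, or $\rho=1$ and $V'\ge n^{(d+1)/(2d)}$. So $V'\to\infty$. Define
$$T=\{g\in\mathcal F(\lfloor r/2\rfloor,V'/2,M):\|g\|_n\le\rho\}.$$

**Lemma S5.** *For large $n$, with probability at least $1-\eta$ over the covariates,*
$$\mathbb E_Z\sup_{g\in T}Z^\top g/n\ge c\rho^2.$$

*Proof.* Put $y=\min(V'/\rho,n)^w$ and $H_*=r\log(1+y/r)$. Then $y\to\infty$, and we claim that
$$cn\rho^2\le H_*\le2n.\tag{S9}$$
The upper bound follows from (S2), as does the lower bound when $V'/\rho\le n$. Otherwise $y=n^w$. If $d=1$, then $(nV'^2)^{1/3}\le n=y$, so $H_*\ge n\rho^2$. If $d\ge2$, then $w>1$, and $H_*\le2n$ forces $r\le n$ for large $n$. Hence $H_*\ge(w-1)r\log n\ge cn\rho^2$, because $V'\le n^C$.

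For a small constant $c_0$, let $s=c_0\min(r,y)$ and $L=\lfloor\min(y,sn)^{1/d}\rfloor$. Then $s\ge1$ for large $n$, and $L^{d+1}\le y^{(d+1)/d}\le n^2$. Lemma S3 gives $N\asymp\min(y,sn)$ networks, with constants independent of $c_0$. Thus $N\ge2s$ if $c_0$ is small and $n$ is large. Moreover,
$$s\log(N/s)\le r\log(1+Cy/r)\le Cn.$$
So Lemma S4 applies to $e_k=u_k/\sqrt n$, again with constants independent of $c_0$.

On the event of Lemma S4, set $g=\beta\rho s^{-1/2}\sum_k\xi_ku_k$. This network has at most $Cs$ units, inner weights at most $Cn^{2/(d+1)}\le M$, and norm $\|g\|_n\le C\beta\rho$. Its output weights have total size at most
$$C\beta\rho\sqrt{sL}\le C\beta\rho\,y^{1/w}\le C\beta V'.$$
Fix $c_0$ and $\beta$ small enough that $g\in T$.

Since $1\le y/s\le n^2$, we have $N/s\ge\max(2,c\sqrt{y/s})$. Hence $s\log(N/s)\ge cs\log(1+y/s)\ge cH_*$. By (S9), with probability at least $c$,
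$$Z^\top g/n\ge c\rho\sqrt{s\log(N/s)/n}\ge c\rho^2.$$
The supremum is always nonnegative because $0\in T$, so the bound on its mean follows. ∎

*Proof of Theorem 3.* Condition on covariates for which Lemma S5 holds, with $\eta/2$ in place of $\eta$.

(a) Normalize the working matrices as in (S4). By Assumption 3(b), their eigenvalues and those of $Q'\Sigma Q'$ lie in a fixed interval $[c,C]$. Let $f^\circ$ be a nearest point to $f_0$ in $\mathcal F(\lfloor r/2\rfloor,V/2,M)$. Since $r,V\to\infty$, formula (3) gives $n\rho^2/\log n\to\infty$.

When $\delta\le1$, the upper bound is Theorem 2. When $\delta>1$, it follows from $|Y-\hat f_n|_{\hat Q}\le|Y-f^\circ|_{\hat Q}=O_p(1)$.

For the lower bound, the Sudakov–Fernique inequality and Lemma S5 give $\mathbb E\sup_{g\in T}\langle\epsilon,g\rangle_{Q'}\ge2c_1\rho^2$ for every $Q'$. By Gaussian concentration, all $J$ suprema are within $O_p(\rho\sqrt{\log n/n})=o_p(\rho^2)$ of their means. Likewise $\max_{Q'}|\langle\epsilon,f^\circ-f_0\rangle_{Q'}|=o_p(\rho^2)$. By (S5), both conclusions transfer to $\hat Q$. So, with probability tending to one, some $g\in T$ has $\langle\epsilon,g\rangle_{\hat Q}\ge c_1\rho^2$.

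The estimator maximizes $\Gamma(f)=2\langle\epsilon,f-f_0\rangle_{\hat Q}-|f-f_0|_{\hat Q}^2$ over $\mathcal F_n$. For $0<\beta\le1$, the network $f^\circ+\beta g$ belongs to $\mathcal F_n$, and
$$\Gamma(f^\circ+\beta g)\ge(2c_1\beta-C\beta^2)\rho^2-o_p(\rho^2).$$
Taking $\beta$ small shows that, with probability tending to one,
$$\langle\epsilon,\hat f_n-f_0\rangle_{\hat Q}\ge c_2\rho^2.\tag{S10}$$

On the other hand, for each fixed $\beta\in(0,1)$,
$$\sup\big\{\langle\epsilon,f-f_0\rangle_{\hat Q}:f\in\mathcal F_n,\ \|f-f_0\|_n\le\beta\rho\big\}\le C\beta^{1-w/2}\rho^2+o_p(\rho^2).$$
When $\delta\le1$, this follows from (S6) centered at $f^\circ$, together with (S1), (S2) and the same concentration argument. When $\delta>1$, it follows from the Cauchy–Schwarz inequality. If $C\beta^{1-w/2}<c_2$, then (S10) forces $\|\hat f_n-f_0\|_n>\beta\rho$ with probability tending to one.

(b) Split Dudley's integral for $T$ at $\beta\rho$. Lemmas S2 and S5, with (S1) and (S2) applied to $V'$, give
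$$c\rho^2\le C\beta^{1-w/2}\rho^2+C\rho\sqrt{\log N(\beta\rho,T)/n}.$$
For small $\beta$, the set $T$ therefore contains at least $\exp(c_3n\rho^2)$ points that are $\beta\rho$ apart. Multiply them by a constant $\beta'\in(0,1)$. They remain in $\mathcal F_n$, and the Kullback–Leibler divergence between any two of the resulting models is at most $2\beta'^2n\rho^2/\Psi_{low}$. Since $n\rho^2\to\infty$, Fano's inequality gives the claim for small $\beta'$. ∎

### S2.4 Proof of consistency

*Proof of Theorem 1.* By (S1) and (S2),
$$\min(\delta^2,\delta^{2+w})\le H(V)/n\le2\max(\delta^2,\delta^{2+w}).$$
So (5) is equivalent to $\delta_n\to0$.

Networks with a continuous, bounded, nonconstant activation are dense in $C([0,1]^d)$ (Hornik, 1991, Theorem 2). Hence the uniform distance from $f_0$ to $\mathcal F(\lfloor r_n/2\rfloor,V_n/2,M_n)$ tends to zero. In particular $a_n\to0$, and Theorem 2 gives sufficiency.

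If (5) fails, then $\rho_n\ge c$ along a subsequence. The hypothesis of Theorem 3(a) holds along it, so the error does not tend to zero in probability. ∎

### S2.5 Proof of Proposition 1 and an example

*Proof of Proposition 1.* (a) Write $d_{ij}=\|s_i-s_j\|$. Separation gives $\sup_i\sum_je^{-ad_{ij}}\le C_a$ for every $a>0$. Uniformly on $\Theta$, we have $|(\Sigma_\theta)_{ij}|\le Ce^{-cd_{ij}}$, so $\Sigma_\theta\preceq CI$.

The Matérn spectral density is $\pi^{-1}\varsigma^2\nu\phi^{2\nu}(\phi^2+\|\xi\|^2)^{-\nu-1}$. Its minimum over a ball of radius $C/h$ bounds the smallest eigenvalue from below, up to a factor depending on $h$ (Wendland, *Scattered Data Approximation*, Theorem 12.3). This argument, also used by Zhan and Datta, gives $\Sigma_\theta\succeq cI$ uniformly on $\Theta$. Both eigenvalue bounds pass to every principal submatrix $\Sigma_A$ of $\Sigma_\theta$.

For $i\in A$, let $z^A$ be the column of $\Sigma_A^{-1}$ indexed by $i$, extended by zeros. Then $c\le z_i^A\le C$. Let $D=\operatorname{diag}(e^{ad_{ij}})_{j\in A}$. The entries of $D\Sigma_AD^{-1}-\Sigma_A$ are bounded by $Ce^{-cd_{jk}}(e^{ad_{jk}}-1)$, so its norm is at most $Ca$ for small $a$. For a small fixed $a$, it follows that $\|D\Sigma_A^{-1}D^{-1}\|_2\le C$. Hence
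$$|z_j^A|\le Ce^{-ad_{ij}}.\tag{S11}$$

Let $A$ consist of $i$ and its neighbors, and let $B=\{1,\dots,i\}$. Then $v_i=z^A/\sqrt{z_i^A}$. With $\bar v_i=z^B/\sqrt{z_i^B}$, the Cholesky factorization reads $\Sigma_\theta^{-1}=\sum_i\bar v_i\bar v_i^\top$.

By an area comparison, every $j\in B\setminus A$ has $d_{ij}\ge R=c\sqrt m$. The vector $\Sigma_B(z^B-z^A)$ vanishes on $A$. Thus $z^A$ is the $\Sigma_B$-orthogonal projection of $z^B$ onto the vectors supported on $A$, and
$$\|z^A-z^B\|_2\le C\|z^B1_{B\setminus A}\|_2\le Ce^{-aR/2}.$$
Combining this with (S11) gives $|(v_i-\bar v_i)_j|\le Ce^{-aR/4}e^{-ad_{ij}/2}$. The matrix with these entries has absolute row and column sums at most $Ce^{-aR/4}$, which bounds its spectral norm. The matrix with rows $\bar v_i^\top$ has bounded norm, so (a) follows.

(b) Choose $m_0$ so that the error in (a) is at most half the uniform lower bound on the eigenvalues of $\Sigma_\theta^{-1}$. Then $cI\preceq Q_{\theta,m}\preceq CI$ for $m\ge m_0$, which gives Assumption 3(b).

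The $\theta$-derivatives of the spectral density have uniformly bounded $L_1$ norms on $\Theta$. So the entries of $\Sigma_\theta$ are uniformly Lipschitz in $\theta$. Each $\Sigma_A^{-1}$, and hence each $v_i$, is then $Cn$-Lipschitz, and $Q_{\theta,m}$ is $Cn^2$-Lipschitz. Take a grid in $\Theta$ of mesh $cn^{-3}$ for each of the at most $n$ distinct choices of $m$. This gives Assumption 3(a) with $J_n\le Cn^{13}$. ∎

**Example (two neighbors are not enough).** The following is a Matérn instance of the instability of two-dimensional prediction filters found by Genin and Kamp (1975). Take the locations $j(4/5,3/5)+k(-4/5,3/5)$ for $1\le j,k\le\sqrt n$, ordered by $j+k$. Use the covariance $K(u)=(1+\phi u)e^{-\phi u}$ as both the true and the working model, with $m=2$.

For $j,k\ge2$, the neighbors of $(j,k)$ are $(j-1,k)$ and $(j,k-1)$. Each has kriging weight $b=K(1)/\{1+K(8/5)\}$. Since
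$$2K(1)-1-K(8/5)=\tfrac7{25}\phi^2+O(\phi^3),$$
we have $b>1/2$ for small $\phi$. Choose $\xi$ with $2b\cos\xi=1$, and put $z_{jk}=\cos\{\xi(j-k)\}$. All residuals $v_i^\top z$ with $j,k\ge2$ vanish, and the others are bounded. Hence $z^\top Q_{\theta,2}z=O(\sqrt n)$, while $\|z\|_2^2\asymp n$. The diagonal of $Q_{\theta,2}$ is bounded below, so $\kappa(Q_{\theta,2})\ge c\sqrt n$.
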